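# When Do Black-Box Networks Discover Unobserved Attractors? A Log-Log Law for Out-of-Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a dynamical system is most valuable where it predicts behavior that has not been observed. For a multistable system, this means reconstructing all attractors from data in a single basin. Göring et al. (2024) showed that such data do not determine a general smooth vector field, and asked for the exact conditions under which reconstruction on the whole state space succeeds. We answer this question for wide tanh networks trained by gradient flow. Let the network have one hidden layer, let its weights be drawn from a symmetric unimodal density $p$, and let the true vector field be polynomial or entire. We prove that training on an open part of one basin recovers the system everywhere if and only if $\int^\infty r^{-2}\log\log(1/p(r))\,dr=\infty$. Uniform initialization therefore succeeds at every gain, while Gaussian initialization leaves the unobserved dynamics undetermined. With a second hidden layer, both fail. For bounded initialization we also prove success at finite width, from noisy samples, at a polynomial rate. For polynomial systems, a single non-resonant transient suffices.

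## 1. Introduction

Dynamical systems reconstruction (DSR) infers governing equations from time series. Many systems in neuroscience, ecology and climate science have several coexisting attractors, and measurements often come from only one basin. Predicting the others is a problem of out-of-domain generalization (OODG).

**What is known about OODG in DSR.** Göring et al. (2024) formalized the problem and settled two extremes. Given a finite function library containing the true vector field (VF), one non-algebraic trajectory determines the system. Among all $C^1$ fields, a whole basin does not. The black-box models in their experiments all missed the unobserved attractor. Norton et al. (2025), however, found reservoir computers that recover it on the same benchmarks. Shumaylov et al. (2025) gave conditions under which a trajectory determines an analytic VF uniquely, and Trede et al. (2026) studied generalization across tipping points.

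**An open question.** The impossibility theorem shows that bad models fit the data, and uniqueness theorems show that a suitable class contains none. Neither tells us which model training selects. Göring et al. asked for exact conditions for global reconstruction. They also suggested that the biases of initialization and training might offer a remedy that needs no knowledge of the system. We give an exact condition for a standard black-box model, and it depends on the initialization alone.

**Related work on neural networks.** Wide ReLU networks extrapolate linearly along rays (Xu et al., 2021), and their kernel spaces do not depend on depth (Bietti & Bach, 2021). For smooth activations and spherical inputs, the kernel spaces are known to contain the polynomials and to consist of smooth functions (Holzmüller & Schölpple, 2026), which does not decide extrapolation. Attali (2026) uses the analyticity of networks with bounded weights to limit their approximation power. Grohs & Trödler (2026) show that generic samples determine a tanh network of fixed size, and prove convergence of training started near an optimum.

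Our tools come from classical analysis. The double logarithm is that of Levinson (1940), and Lemma A.3 is in the spirit of Beurling's quasi-analyticity theorems (see Koosis, 1988). Stable analytic continuation is studied by Demanet & Townsend (2019) and Trefethen (2020). Vazquez & Bect (2010) study when a Gaussian process keeps positive conditional variance away from the data.

## 2. Dynamical Systems Background

### 2.1. Systems and Data

Consider $\dot x=f(x)$ on $\mathbb R^n$, and let $M$ be an arbitrarily large closed cube. We call $f$ *entire* if it extends holomorphically to $\mathbb C^n$. This covers all VFs composed of polynomials, exponentials, sines and cosines, including the Duffing, Lorenz and Kuramoto equations.

Training states follow a probability measure $\nu$ with support $M_{\rm train}\subset M$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Definition 2.1.** The measure $\nu$ is *thick* if it dominates a positive multiple of Lebesgue measure on some ball $B_0$.

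This ball may be tiny, and all of $M_{\rm train}$ may lie in one basin.

### 2.2. Reconstruction Errors

We use the two errors of Göring et al. (2024). The statistical error $\mathcal E^U_{\rm stat}$ integrates, over initial conditions in $U$, the sliced Wasserstein distance between the true and reconstructed occupation measures up to a fixed time.

The topological error $\mathcal E^U_{\rm top}$ is the volume fraction of initial conditions in $U$ whose true and reconstructed limit sets do not match. Matching requires Hausdorff distance below a tolerance $\varepsilon_{d_H}$, Lyapunov exponents of equal signs, and maximal exponents that agree to a given relative tolerance (or both vanish).

## 3. A Framework for Black-Box Training

### 3.1. Networks and Initialization

Let $\sigma=\tanh$. The model is a Neural ODE $\dot x=f_\theta(x)$ with $L$ hidden layers of width $H$:
$$z_1=W_1x+b_1,\qquad z_{l+1}=H^{-1/2}W_{l+1}\sigma(z_l)+b_{l+1},\qquad f_\theta=H^{-1/2}W_{L+1}\sigma(z_L).$$
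All parameters are initially independent with density $p$. We assume that $p$ is even, nonincreasing on $[0,\infty)$, and has finite moments of all orders. Its variance $s^2$ does not depend on $H$. Training is gradient flow on the squared error of the VF.

### 3.2. The Wide Limit

We use the standard infinite-width description (Jacot et al., 2018; Lee et al., 2019; for non-Gaussian weights see Golikov & Yang, 2022). Let $Z_1(x)=w\cdot x+b$, where $(w,b)$ has independent entries of density $p$. Put $\Theta_0(x,y)=x\cdot y$ and
$$K_l(x,y)=\mathbb E\,\sigma(Z_l(x))\sigma(Z_l(y)),\qquad Z_{l+1}=b+G_l,$$
$$\Theta_l(x,y)=K_l(x,y)+s^2\big(1+\Theta_{l-1}(x,y)\big)\,\mathbb E\,\sigma'(Z_l(x))\sigma'(Z_l(y)).$$
Here $G_l$ is a centered Gaussian field with covariance $s^2K_l$, independent of $b$. Write $K=K_L$ and $\Theta=\Theta_L$. The *wide network* after training time $t$ is the solution of
$$\partial_tf_t(x)=-\int\Theta(x,y)\big(f_t(y)-f(y)\big)\,d\nu(y),\tag{1}$$
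where the components of $f_0$ are independent copies of $G_L$.

**Definition 3.1.** The wide network *generalizes* if $\mathbb E\|f_t-f\|^2_{C^1(M)}\to0$ as $t\to\infty$. It is *undetermined out of domain* if $f_t$ converges in this sense to a Gaussian field $f_\infty$ such that
$$\mathbb P\big(\|f_\infty-v\|_{C^1(V)}<\delta\big)>0$$
for every compact $V\subset M\setminus M_{\rm train}$, every $C^1$ field $v$ on $M$, and every $\delta>0$.

In the second case, $f_\infty(x)\ne f(x)$ almost surely at each $x\in M\setminus M_{\rm train}$.

Our results on (1) also hold, with the same proofs, if only the last layer is trained, so that $\Theta=K$. Training then samples the initial field conditioned on zero training error (cf. Matthews et al., 2017). This is the wide analogue of the learnability distribution of Göring et al.

## 4. Results

### 4.1. One Hidden Layer: An Exact Criterion

Define
$$I(p)=\int_1^\infty\log^+\log^+\frac1{p(r)}\;\frac{dr}{r^2},$$
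where the integrand is infinite wherever $p(r)=0$.

**Theorem 4.1.** *Let $L=1$, let $f$ be entire, and let $\nu$ be thick.*

*(a) If $I(p)=\infty$, the wide network generalizes.*

*(b) If $I(p)<\infty$, it is undetermined out of domain.*

*Proof.* See Appx. A.2 and A.3. ∎

The outcome does not depend on the system, the dimension, the gain, or the size of the observed region. Case (a) includes uniform and truncated normal densities, and $p\propto\exp(-e^{|r|})$. Case (b) includes Gaussian densities, every $p\propto\exp(-|r|^\beta)$, and even $p\propto\exp(-e^{|r|^\beta})$ with $0<\beta<1$.

### 4.2. Depth Destroys Generalization

**Theorem 4.2.** *Let $L\ge2$, let $f$ be entire, and let $p$ be Gaussian or have bounded support. For every $\nu$, the wide network is undetermined out of domain.*

*Proof.* See Appx. A.4. ∎

Removing the random initial output does not repair the failure.

**Proposition 4.3.** *Let $L$ and $p$ be as in Theorem 4.1(b) or Theorem 4.2, and start (1) from $f_0=0$. Fix $x\in M\setminus M_{\rm train}$. For every sufficiently large degree, almost every polynomial VF $f$ of that degree has $\lim_tf_t(x)\ne f(x)$.*

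*Proof.* See Appx. A.3 and A.4. ∎

### 4.3. Finite Networks and Noisy Data

Now take $L=1$ and finite $H$. We observe $N$ independent, identically distributed pairs $(x_i,y_i)$ with $x_i\sim\nu$, $\mathbb E[y_i\mid x_i]=f(x_i)$ and $\mathbb E|y_i|^2<\infty$. All parameters follow
$$\dot\theta=-\nabla\ell(\theta),\qquad \ell(\theta)=\frac1{2N}\sum_i|f_\theta(x_i)-y_i|^2 .$$

The data may also come from one trajectory.

**Definition 4.4.** Let $x(\tau)$, $\tau\ge0$, be a trajectory in $M$ converging to an equilibrium whose eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$ have negative real parts. Suppose that $|\gamma\cdot\lambda|\ge c|\gamma|^{-C}$ for some $c,C>0$ and all $\gamma\in\mathbb Z^n\setminus\{0\}$. By Poincaré's theorem (Arnold, 1988), the VF is linear and diagonal in local holomorphic coordinates. If none of these coordinates vanishes on the trajectory, the law of $x(\tau)$ at a standard exponential time $\tau$ is a *non-resonant transient*.

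Every nonconstant trajectory converging to a planar hyperbolic focus qualifies.

**Theorem 4.5.** *Let $p$ have bounded support. In each of the following cases there are $c,C>0$ such that the bound holds for all $t\ge C$ and all $H,N\ge t^{10}$.*

*(a) If $f$ is entire and $\nu$ is thick, then with probability at least $1-t^{-c}$,*
$$\|f_{\theta(t)}-f\|_{C^1(M)}\le t^{-c}.$$

*(b) If $f$ is polynomial and $\nu$ is a non-resonant transient, then with probability at least $1-C/\log t$,*
$$\|f_{\theta(t)}-f\|_{C^1(M)}\le\exp\big(-c(\log t)^{1/(n+1)}\big).$$

*Proof.* See Appx. A.5. ∎

In particular, one spiral into one well of the bistable Duffing oscillator teaches the network the other well. The network needs neither a library nor the degree of the system.

### 4.4. Consequences for the Dynamics

By structural stability (Fisher & Hasselblatt, 2019), $C^1$ convergence recovers every uniformly hyperbolic attractor in the interior of $M$ up to topological equivalence. For the errors of Sect. 2.2 we obtain the following.

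**Corollary 4.6.** *(a) Suppose that the forward orbit of $M$ is bounded, and that almost every point of $M$ converges to one of finitely many hyperbolic attracting equilibria or cycles. Under Theorem 4.1(a) or Theorem 4.5, both $\mathcal E^M_{\rm stat}$ and $\mathcal E^M_{\rm top}$ tend to zero in probability.*

*(b) Let $A$ be an attractor with basin $B(A)$ whose closed $\varepsilon_{d_H}$-neighborhood lies in $M\setminus M_{\rm train}$. Under Theorem 4.1(b) or Theorem 4.2,*
$$\liminf_{t\to\infty}\mathbb P\big(\mathcal E_{\rm top}^{B(A)\cap M}=1\big)>0 .$$

*Proof.* See Appx. A.6. ∎

### 4.5. Why a Double Logarithm Appears

**Precision buys distance.** A neuron with weight $r$ has complex poles at distance of order $1/r$ from the state space. At a precision of $e^k$ digits, only weights up to the size $r_k$ given by $p(r_k)\approx\exp(-e^k)$ matter. Analytic continuation therefore advances by about $1/r_k$ while losing a fixed fraction of the digits. Its total reach is of order $\sum_k1/r_k$, and this sum diverges exactly when $I(p)$ does.

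**The ground truth must be approximated.** Functions in the kernel space grow at most linearly, and in case (a) they cannot be cut off. So we cannot assume that $f$ belongs to this space. Approximating $f$ requires growing norms, which could overwhelm an arbitrarily weak continuation estimate. Lemma A.4 shows that the same sum controls these norms, so the two estimates match even at the threshold.

**Depth restores Gaussian tails.** The input to a second-layer neuron is a Gaussian field, even when all weights are bounded. Lemma A.5 shows that its large slopes are enough to decouple disjoint regions.

## 5. Discussion

A black-box network can reconstruct basins it has never seen. Whether a wide tanh network does so is decided by its depth and by the extreme tails of its initialization. This is compatible with the impossibility theorem of Göring et al.: bad interpolating models exist, but in case (a) training does not select them. Their Neural ODE for the Duffing system had two tanh layers and their reservoir had Gaussian input weights, while Norton et al. drew input weights uniformly. The agreement is only suggestive, since those models and training schemes differ from ours.

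The results have limits. The negative theorems concern the wide limit. The exponent $c$ in Theorem 4.5 may be very small, so the guarantee need not be visible at practical training times. We assume fully observed states and unbiased derivative estimates, and we work in the lazy regime (Chizat et al., 2019). Recurrent models, partial observations and feature learning remain open.

## A. Proofs

Constants $c,C>0$ may change from line to line. Equation (1) acts on each component separately, so $f$ is scalar in Appx. A.1–A.4.

### A.1. Preliminaries

Write $\mathcal H_K,\mathcal H_\Theta$ for the reproducing kernel Hilbert spaces. Both kernels are smooth. Since $\Theta-K$ is positive semidefinite, $\|h\|_\Theta\le\|h\|_K$.

We use the following standard form of the two-constants theorem (Ransford, 1995, §4.3). It follows from the one-variable theorem by treating one coordinate at a time and chaining polydiscs, with Cauchy's estimates converting the $L^2$ bound into a uniform one.

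**Lemma A.1.** *Let $\Omega\subset\mathbb C^n$ be open and connected, $B\subset\Omega$ a real ball, and $Q\subset\Omega$ compact. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies*
$$\sup_Q|h|\le C\|h\|_{L^2(B)}^\vartheta\big(\sup_\Omega|h|\big)^{1-\vartheta}.$$

Taking inner products extends this to Hilbert-space-valued $h$.

**Duality.** For a signed measure $\mu$ on a compact set $Q$, let $\|\mu\|$ be its total variation and $|\mu|_K^2=\iint K\,d\mu\,d\mu$. Suppose that $g\in C(Q)$ satisfies
$$\Big|\int g\,d\mu\Big|\le R|\mu|_K+\delta\|\mu\|\quad\text{for all }\mu.\tag{2}$$
Then some $h$ has $\|h\|_K\le R$ and $\sup_Q|g-h|\le\delta$. This follows from the Hahn–Banach theorem, because closed balls of $\mathcal H_K$ restrict to compact convex subsets of $C(Q)$.

For $L=1$, put $F(w,b)=\int\sigma(w\cdot x+b)\,d\mu(x)$. Then $|\mu|_K^2=\mathbb EF^2$, so
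$$\|F\|_{L^2([-r,r]^{n+1})}\le p(r)^{-(n+1)/2}|\mu|_K.\tag{3}$$

**Splitting the flow.** Write $f_t=u_t+g_t$. Here $u_t$ solves (1) from $u_0=0$, and $g_t$ solves it with target zero from $g_0=f_0$. Expand $f_0=\sum_i\epsilon_ie_i$, with $(e_i)$ an orthonormal basis of $\mathcal H_K$ and independent $\epsilon_i\sim\mathcal N(0,s^2)$. Let $\Pi$ be the orthogonal projection in $\mathcal H_\Theta$ onto the functions vanishing on $M_{\rm train}$.

**Lemma A.2.** *We have $g_t\to g_\infty=\sum_i\epsilon_i\Pi e_i$ in mean square in $C^1(M)$. If some $h\in\mathcal H_\Theta$ equals $f$ on $M_{\rm train}$, then $u_t\to h-\Pi h$ in $C^1(M)$.*

*Proof.* The operator $\mathcal Th=\int\Theta(\cdot,y)h(y)\,d\nu(y)$ on $\mathcal H_\Theta$ is self-adjoint, with $\langle\mathcal Th,h\rangle_\Theta=\|h\|_\nu^2$. Hence $e^{-t\mathcal T}\to\Pi$ strongly. The second claim follows from $u_t=h-e^{-t\mathcal T}h$.

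Since $\Theta$ is smooth, the restriction map $J$ from $\mathcal H_\Theta$ to a Sobolev space on $M$ of order above $n/2+1$ is Hilbert–Schmidt. Thus $J(e^{-t\mathcal T}-\Pi)\to0$ in Hilbert–Schmidt norm. As $g_t=\sum_i\epsilon_ie^{-t\mathcal T}e_i$, the first claim follows by Sobolev embedding. ∎

### A.2. Proof of Theorem 4.1(a)

Let $L=1$. Fix $r_*\in(0,1)$ with $p(4r_*)>0$, and put
$$r_k=\sup\big(\{5r_*\}\cup\{r:p(r)\ge\exp(-e^k)\}\big),\qquad\Delta(l,k)=\sum_{l<j\le k}\frac1{r_j}.$$
The sequence $(r_k)_{k\ge0}$ is nondecreasing, and $\sum_k1/r_k=\int_0^\infty\#\{k:r_k<r\}\,r^{-2}dr$. For almost every $r>5r_*$, this count differs from $\log^+\log^+(1/p(r))$ by at most one. Therefore
$$I(p)=\infty\iff\sum_k1/r_k=\infty.\tag{4}$$

The proof rests on two lemmas. The first propagates small errors, and the second bounds the cost of approximating $f$. In both, $k_0$ is a sufficiently large constant.

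**Lemma A.3.** *There is $D>0$ with the following property. If $k>l\ge k_0$, $\Delta(l,k)\ge D$, $\|h\|_\Theta\le1$ and $\|h\|_{L^2(B_0)}\le\exp(-e^k)$, then $\sup_M|h|\le\exp(-e^l)$.*

*Proof.* We can write
$$h(x)=\mathbb E\big[\alpha\,\sigma(w\cdot x+b)+s\,\beta\cdot(x,1)\,\sigma'(w\cdot x+b)\big],\qquad\mathbb E(\alpha^2+|\beta|^2)\le1,$$
where $\alpha,\beta$ are functions of $(w,b)$. Let $h_j$ be the contribution of $|w|_\infty\le r_j$. Work in a fixed real ball concentric with $B_0$, of radius $2\operatorname{diam}M$. For small $c$, the function $h_j$ is holomorphic and bounded by $C$ within distance $3c/r_j$ of this ball. Since $\int\sqrt p<\infty$, on the ball itself
$$|h-h_j|\le C\,\mathbb P(|w|_\infty>r_j)^{1/2}\le C\exp(-e^j/4).$$

Suppose that $|h|\le\exp(-e^j)$ on a concentric ball of radius $\rho\le\operatorname{diam}M$ that contains $B_0$. Apply Lemma A.1, rescaled, to $h_j$ on its sub-balls of radius $c/r_j$. For a fixed integer $q$ and all $j\ge k_0$, we get
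$$|h|\le C\exp(-\vartheta e^j/4)\le\exp(-e^{j-q})$$
on the ball of radius $\rho+c/r_j$.

The Lipschitz constant of $h$ is at most $C$. So, enlarging $q$ if necessary, the hypothesis gives $|h|\le\exp(-e^{k-q})$ on $B_0$. Apply the preceding step for $j=k-q,k-2q,\dots$ as long as $j-q\ge l$. By monotonicity of $r_j$, these steps can increase the radius by at least $(c/q)\Delta(l,k)-C$. For large $D$, they cover $M$. ∎

**Lemma A.4.** *Let $f$ be entire. There is a nondecreasing function $\Gamma\ge1$ such that, for all $k\ge l\ge k_0$, some $h\in\mathcal H_K$ satisfies*
$$\|h\|_K\le R:=\Gamma(\Delta(l,k))\exp(e^l),\qquad\sup_M|f-h|\le R\exp(-e^k).$$
*For polynomial $f$, one can take $\Gamma(u)=Ce^{Cu}$.*

*Proof.* We verify (2). Let $\mu$ be a signed measure on $M$ with $\|\mu\|=1$. For $X\ge X_0:=1+\max_M|x|$, put
$$\Lambda=|\mu|_K+\exp(-e^k),\qquad E(\eta)=\int e^{\eta\cdot x}d\mu(x),\qquad S(X)^2=\int_{\mathbb R^n}E(\eta)^2e^{-2X|\eta|}d\eta.$$
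Then $S(X_0)\le C$. We will use the expansion
$$\sigma(u)=-1+2\sum_{j\ge1}(-1)^{j-1}e^{2ju},\qquad u<0.\tag{5}$$

*Step 1: an interpolation inequality.* We claim that, for $r\ge r_*$ with $p(4r)>0$,
$$S\big(X(1+1/r)\big)\le Ce^{2r}W,\qquad W:=\big(p(4r)^{-(n+1)/2}\Lambda\big)^\vartheta S(X)^{1-\vartheta}.\tag{6}$$
Here $C$ and $\vartheta$ do not depend on $r$, $X$ or $\mu$.

For $|w|\le r/X$ and $b<-r$, equation (5) gives $F(w,b)-F(w,b-r_*)=G(e^{2(b+r)})(w)$, where
$$G(\beta)(w)=2\sum_{j\ge1}(-1)^{j-1}(1-e^{-2jr_*})\,e^{-2jr}E(2jw)\,\beta^j.$$
View $G$ as a power series with values in $L^2(|w|\le r/X)$. Its coefficients have norm at most $2S(X)$, so $\|G(\beta)\|\le2S(X)/(1-|\beta|)$.

The fixed interval $\beta\in[e^{-4r_*},e^{-2r_*}]$ involves only biases in $[-4r,4r]$. By (3), the $L^2$ norm of $G$ on this interval is at most $Cp(4r)^{-(n+1)/2}\Lambda$. Lemma A.1 gives $\|G(\beta)\|\le CW$ for $|\beta|\le1/e$. Cauchy's estimate for the $j$th coefficient now yields
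$$\int_{|\eta|\le2jr/X}E(\eta)^2d\eta\le Cj^ne^{4jr+2j}W^2.$$
On the shell $2(j-1)r/X\le|\eta|\le2jr/X$, the weight in $S(X(1+1/r))^2$ is at most $e^{-4(j-1)(r+1)}$. Summing over $j$ proves (6).

*Step 2: iteration.* Let $Y(X)=\log(S(X)/\Lambda)$. Then $Y(X_0)\le e^{k+1}$.

Suppose that $Y(X)\le e^j$ with $j\ge k_0$. Take $r=\frac15\min(r_{j-q},e^{j/2})$, where $q$ is a large constant chosen before $k_0$. Then $r\ge r_*$ and $p(4r)\ge\exp(-e^{j-q})$. By (6),
$$Y\big(X(1+1/r)\big)\le(1-\vartheta)Y(X)+\vartheta e^{j-2}.$$
Repeat this $m$ times with the same $r$, where $(1-\vartheta)^m\le e^{-2}$. Then $Y\le2e^{j-2}\le e^{j-1}$, and $\log X$ has increased by at most $m/r$. Doing this for $j=k+1,\dots,l+1$ produces an $X$ with
$$S(X)\le\Lambda\exp(e^l),\qquad\log X\le C\Delta(l,k)+C.\tag{7}$$

*Step 3: moments.* For $|w|\le r_*/(2X)$, put
$$A(w)=\int_{-2r_*}^{2r_*}|F(w,b)|\,db+\sum_{j\ne0}e^{-2|j|r_*}|E(2jw)|.$$
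By (3) and the definition of $S$, the $L^2$ norm of $A$ on this ball is at most $C(\Lambda+S(X))$.

Let $u=w\cdot x$, so that $|u|<r_*/2$ on $M$. Apply (5) at $u+b$, and integrate against $\mu$ and over $b\in[-2r_*,-r_*]$. This gives $|\mu(M)|\le CA(w)$.

Next, the residue theorem on the rectangle $|\operatorname{Re}z|\le r_*$, $|\operatorname{Im}z|\le\pi/2$ gives
$$u^d=\frac1{2\pi i}\oint z^d\coth(z-u)\,dz.$$
On the horizontal sides, $\coth(z-u)=-\sigma(u-\operatorname{Re}z)$. On the sides $\operatorname{Re}z=\pm r_*$, it equals $\pm\big(1+2\sum_{j\ge1}e^{\mp2j(z-u)}\big)$. Consequently
$$\Big|\int(w\cdot x)^d\,d\mu(x)\Big|\le C^{d+1}A(w).$$

The integral is a polynomial in $w$. The coefficients of a polynomial of degree $d$ are at most $C^{d+1}$ times its $L^2$ norm on the unit ball, as one sees from its Legendre expansion on an inscribed cube. After rescaling, we obtain
$$\Big|\int x^\gamma d\mu\Big|\le(CX)^{|\gamma|+n}\big(\Lambda+S(X)\big).$$
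Writing $f=\sum f_\gamma x^\gamma$ and using (7),
$$\Big|\int f\,d\mu\Big|\le2\Lambda\exp(e^l)\sum_\gamma|f_\gamma|(CX)^{|\gamma|+n}.$$
The sum converges because $f$ is entire. The bound on $X$ in (7) gives (2) with the stated $\Gamma$. ∎

*Proof of Theorem 4.1(a).* By (4) and Lemma A.3, an element of $\mathcal H_\Theta$ that vanishes on $B_0$ vanishes on $M$. Hence $g_t\to0$ by Lemma A.2.

For any $h\in\mathcal H_\Theta$,
$$\tfrac d{dt}\|u_t-h\|_\Theta^2=-2\langle u_t-f,u_t-h\rangle_\nu\le\|h-f\|_\nu^2-\|u_t-f\|_\nu^2.$$
The training error is nonincreasing, so
$$\|u_t-h\|_\Theta^2+t\|u_t-f\|_\nu^2\le\|h\|_\Theta^2+t\|h-f\|_\nu^2.\tag{8}$$

Let $k$ be the least integer with $\exp(-e^k)\le t^{-1/2}$. Let $l$ be the largest integer with $\Delta(l+2,k-2)\ge D$. By (4), $l$ exists for large $t$ and tends to infinity. By maximality, $\Delta(l,k)\le D+C$.

Take $h$ from Lemma A.4, so that $R\le C\exp(e^l)$. By (8),
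$$\|u_t-h\|_\Theta\le2R,\qquad\|u_t-h\|_\nu\le3Rt^{-1/2}\le3R\exp(-e^{k-1}).$$
Since $\nu$ is thick, Lemma A.3 applies to $(u_t-h)/(2R)$ with indices $l+2$ and $k-2$. It gives $\sup_M|u_t-f|\le3R\exp(-e^{l+2})$. We also have $\|u_t-f\|_{C^2(M)}\le CR$. Interpolating between these bounds,
$$\|u_t-f\|_{C^1(M)}\le C\exp\big(e^l-e^{l+2}/2\big)\to0.\qquad∎$$

### A.3. Proof of Theorem 4.1(b) and Proposition 4.3

Call a kernel $K$ *flexible* if the following holds. For every compact $Q\subset\mathbb R^n$ and every bounded complex neighborhood $\Omega$ of $Q$, there is $C$ such that each bounded holomorphic $g$ on $\Omega$, real on $Q$, agrees on $Q$ with some $h$ satisfying $\|h\|_K\le C\sup_\Omega|g|$. Neither set has to be connected.

We first prove an estimate that also covers the distorted neurons needed in Appx. A.4.

**Lemma A.5.** *Let $I(p)<\infty$, let $Q$ and $\Omega$ be as above, and let $\zeta_0\ge0$. There is $C$ with the following property. Let $m,\zeta,g$ be holomorphic on $\Omega$, with $m,\zeta$ real on $Q$, $|m-1|\le\frac14$ and $|\zeta|\le\zeta_0$. Then every signed measure $\mu$ on $Q$ satisfies*
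$$\Big|\int g\,d\mu\Big|\le C\Lambda\sup_\Omega|g|,$$
*where $\Lambda^2=\mathbb EF(w,b)^2$ and $F(w,b)=\int\sigma\big(m(x)(w\cdot x+b)+\zeta(x)\big)\,d\mu(x)$.*

*Proof. Step 1: a weight function.* Since $I(p)<\infty$, the density $p$ is positive everywhere. Put
$$\rho(\tau)=\sup\big(\{1\}\cup\{r\le\sqrt\tau:p(r)\ge e^{-\sqrt\tau}\}\big),\qquad\varphi(\tau)=\int_0^\tau\frac{du}{\rho(u)}.$$
The function $\varphi$ is increasing and concave, hence subadditive. For $\tau\ge1$ it satisfies $\varphi(\tau)\ge\tau/\rho(\tau)\ge\sqrt\tau$.

If $\rho(\tau)<r$, then $\sqrt\tau<\max(r,\log(1/p(r)))$. Writing $1/\rho=\int_\rho^\infty r^{-2}dr$ and using Fubini's theorem,
$$\int_1^\infty\frac{\varphi(\tau)}{\tau^2}d\tau=\varphi(1)+\int_1^\infty\frac{d\tau}{\tau\rho(\tau)}\le C+2I(p)<\infty.\tag{9}$$

*Step 2: a cutoff.* Fix $A\ge1$. We claim that every bounded holomorphic $g$ on $\Omega$ has a representation
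$$g(x)=\int\tilde g(\eta)e^{i\eta\cdot x}d\eta\quad(x\in Q),\qquad|\tilde g(\eta)|\le C_Ae^{-3A\varphi(|\eta|)}\sup_\Omega|g|.\tag{10}$$

Define $\tau_j$ by $3A\varphi(\tau_j)=j$. By (9), $\sum1/\tau_j<\infty$. So there is a decreasing positive sequence $d_j$, with arbitrarily small sum, such that $d_j\tau_j\to\infty$. By Hörmander (1983, Theorem 1.4.2), there is $\chi\in C_c^\infty(\Omega\cap\mathbb R^n)$, equal to one on $Q$, whose derivatives of order $k$ are bounded by $C^k/(d_1\cdots d_k)$.

Since $d_k\le C/k$, Cauchy's estimates and the Leibniz rule bound the derivatives of order $k$ of $\chi g$ by $(C/d_k)^k\sup_\Omega|g|$. Let $\tilde g$ be the normalized Fourier transform of $\chi g$. Integrating by parts $k=\lfloor3A\varphi(|\eta|)\rfloor$ times gives $|\tilde g(\eta)|\le C\big(C/(d_k\tau_k)\big)^k\sup_\Omega|g|$ for large $|\eta|$. This proves (10).

Let
$$S=\sup_\omega e^{-A\varphi(|\omega|)}\Big|\int e^{i\omega\cdot x}d\mu\Big|<\infty.$$
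By (10) and subadditivity,
$$\Big|\int e^{i\omega\cdot x}g\,d\mu\Big|\le C_ASe^{A\varphi(|\omega|)}\sup_\Omega|g|.\tag{11}$$
It therefore suffices to prove $S\le C\Lambda$ for one value of $A$.

*Step 3: plane waves from neurons.* We use a Fourier integral over the bias, as in Irie & Miyake (1988). The Fourier transform of $\sigma'$ is $\kappa(\xi)=\pi\xi/\sinh(\pi\xi/2)$. For $x\in Q$, a change of variable gives
$$\int e^{-i\xi b}\,\partial_b\sigma\big(m(w\cdot x+b)+\zeta\big)\,db=q(x)e^{i\xi w\cdot x},\qquad q=\kappa(\xi/m)e^{i\xi\zeta/m}.\tag{12}$$
For $\xi\ge1$, both $q$ and $1/q$ are holomorphic on $\Omega$ and bounded by $e^{C_0\xi}$, where $C_0$ depends only on $\zeta_0$. Put
$$C_1=40\big(1+\sup_\Omega|z|\big),\qquad A=(2C_0+n+1)C_1+n+1.$$

Fix $\omega$, and let $\tau=|\omega|+\tau_*$ for a large constant $\tau_*$. Let $\xi=C_1\tau/\rho(\tau)$, so that $1\le\xi\le C_1\varphi(\tau)$. Applying (10) to $g=1/q$ gives
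$$\int e^{i\omega\cdot x}d\mu=\int\tilde g(\eta)\int q(x)e^{i(\omega+\eta)\cdot x}d\mu(x)\,d\eta.\tag{13}$$
We split (13) into three parts.

*(i) Large frequencies.* By (10) and (11), the region $|\eta|>\tau$ contributes at most
$$C_Ae^{2C_0\xi-A\varphi(\tau)}Se^{A\varphi(|\omega|)}\le C_Ae^{-\varphi(\tau_*)}Se^{A\varphi(|\omega|)}.$$
Fix $\tau_*$ so that this is at most $\frac14Se^{A\varphi(|\omega|)}$.

*(ii) Large biases.* For $|\eta|\le\tau$, insert (12) with $w=(\omega+\eta)/\xi$, so that $|w|\le2\rho(\tau)/C_1$. Put $b_1=\max(\rho(\tau),b_0)$, where $b_0\ge16(\zeta_0+1)$ is a large constant. Split the $b$-integral by a smooth cutoff in $b/b_1$ that equals one for $|b|\le b_1/2$ and zero for $|b|\ge3b_1/4$.

For $z\in\Omega$ we have $|m\,w\cdot z+\zeta|\le b_1/8$. Hence, when $|b|\ge b_1/2$, the argument of $\sigma$ has real part at least $|b|/2$ in absolute value. The outer part of (12) therefore extends holomorphically to $\Omega$, where it is bounded by $Ce^{-b_0/2}$. By (11) at frequency zero, its contribution to (13) is at most
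$$C_Ae^{C_0\xi-b_0/2}S\le C_Ae^{A\varphi(\tau_*)-b_0/2}Se^{A\varphi(|\omega|)}.$$
Fix $b_0$ so that this is also at most $\frac14Se^{A\varphi(|\omega|)}$.

*(iii) The remaining neurons.* In the inner part, integrate by parts in $b$ and change variables from $\eta$ to $w$. Its contribution is at most
$$C_Ae^{C_0\xi}\xi^{n+1}\int_{[-3b_1/4,\,3b_1/4]^{n+1}}|F|\;\le\;C_Ae^{(C_0+n+1)\xi}\,p(3b_1/4)^{-(n+1)}\Lambda.$$
Since $p(3b_1/4)\ge\min(p(b_0),e^{-\varphi(\tau)})$, this is at most $C\Lambda e^{A\varphi(|\omega|)}$.

Adding the three parts and taking the supremum over $\omega$ gives $S\le S/2+C\Lambda$. ∎

Taking $m=1$ and $\zeta=0$, and using (2), we see that $K_1$ is flexible whenever $I(p)<\infty$. Theorem 4.1(b), and Proposition 4.3 for $L=1$, now follow from the next lemma.

**Lemma A.6.** *If $K_L$ is flexible, then the wide network is undetermined out of domain for every entire $f$, and the conclusion of Proposition 4.3 holds.*

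*Proof.* By flexibility, $f$ agrees on $M_{\rm train}$ with some $h\in\mathcal H_K$. Lemma A.2 gives convergence to the Gaussian field $f_\infty=h-\Pi h+g_\infty$.

Let $V'$ be a compact neighborhood of $V$ disjoint from $M_{\rm train}$, and let $P$ be any polynomial. Flexibility gives $h_P\in\mathcal H_K$ that equals zero on $M_{\rm train}$ and $P$ on $V'$. Then
$$h_P=\Pi h_P=\sum_i\langle h_P,e_i\rangle_K\,\Pi e_i.$$
So $h_P$ lies in the Cameron–Martin space of $g_\infty$, and hence in the support of its law. Polynomials are dense in $C^1(M)$, which proves the support property in Definition 3.1.

Now start from $f_0=0$. The limit is $u_\infty=h-\Pi h$. For any bounded complex neighborhood $\Omega$ of $M_{\rm train}$, flexibility gives $|u_\infty(x)|\le C\sup_\Omega|f|$, with $C$ independent of $f$. Take
$$f(z)=\Big(1-a\sum_j(z_j-x_j)^2\Big)^d.$$
For small $a>0$ and a thin $\Omega$, we have $\sup_\Omega|f|\to0$ as $d\to\infty$, while $f(x)=1$. Thus the linear functional $f\mapsto u_\infty(x)-f(x)$ is nonzero on polynomials of any sufficiently large degree. Its kernel has measure zero. ∎

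### A.4. Proof of Theorem 4.2

By Lemma A.6, it suffices to show that $K_L$ is flexible. This also completes the proof of Proposition 4.3.

*Step 1: for $p$ of bounded support, $K_2$ is flexible.* Fix $Q$ and $\Omega$, and a large complex ball containing $\Omega$ well inside. Averages of neurons over small parameter boxes inside the support belong to $\mathcal H_{K_1}$. Average $\sigma(w\cdot z+b)/\sigma(r_*)$ near $(w,b)=(0,r_*)$. Also average $\sigma(w\cdot z+b)/a$ near $b=0$ and $w$ equal to $a$ times a coordinate vector, for small $a$.

This yields $\phi_0,\dots,\phi_n\in\mathcal H_{K_1}$ that are holomorphic on the ball and arbitrarily close there to $1,z_1,\dots,z_n$. We may thus assume that $|\phi_0-1|\le\frac14$, and that $y=(\phi_1,\dots,\phi_n)/\phi_0$ maps $\Omega$ biholomorphically onto its image. This map sends real points to real points.

For small $\varepsilon>0$, the kernel $s^2K_1-\varepsilon^2\sum_i\phi_i\otimes\phi_i$ is positive semidefinite. Therefore $Z_2$ has the law of
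$$\phi_0(x)\big(w\cdot y(x)+b\big)+\zeta(x).$$
Here the entries of $(w,b)$ are independent $\mathcal N(0,\varepsilon^2)$ variables. The field $\zeta$ is independent of them, and is the sum of a bias and a Gaussian field with covariance dominated by $s^2K_1$.

Since $p$ has bounded support, the unit ball of $\mathcal H_{K_1}$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $Q$. The Gaussian series for $\zeta$ therefore converges in the Bergman space of that neighborhood. After shrinking $\Omega$, there is $\zeta_0$ such that, with probability at least $\frac12$, the field $\zeta$ is holomorphic and bounded by $\zeta_0$ on $\Omega$.

On this event, apply Lemma A.5 in the coordinates $y$, with the Gaussian density in place of $p$. Its constant is uniform in $\zeta$. Squaring and averaging over $\zeta$ gives $|\int g\,d\mu|\le C|\mu|_{K_2}\sup_\Omega|g|$. By (2), $K_2$ is flexible.

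*Step 2: flexibility passes from $K_l$ to $K_{l+1}$.* Let $c_l(x)=\mathbb E\sigma'(Z_{l+1}(x))>0$. By Gaussian integration by parts, $c_l(x)G_l(x)$ is the orthogonal projection of $\sigma(Z_{l+1}(x))$ onto the closed linear span of the field $G_l$. Hence $K_{l+1}-s^2(c_l\otimes c_l)K_l$ is positive semidefinite. So multiplication by $c_l$ maps $\mathcal H_{K_l}$ boundedly into $\mathcal H_{K_{l+1}}$.

For Gaussian $p$ and for $p$ of bounded support, $K_1(x,x)$ is positive and real analytic. A Gaussian average of a bounded function is analytic in the variance. By induction, every $K_l(x,x)$ and every $c_l$ is therefore real analytic. Applying flexibility of $K_l$ to $g/c_l$, on a smaller neighborhood, proves flexibility of $K_{l+1}$.

The induction starts at $K_1$ for Gaussian $p$, and at $K_2$ for $p$ of bounded support. ∎

### A.5. Proof of Theorem 4.5

We need a continuation estimate for transients.

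**Lemma A.7.** *Let $\nu$ be a non-resonant transient, and let $\Omega$ be a connected complex neighborhood of $M$. If $h$ is holomorphic on $\Omega$, $|h|\le1$ and $\|h\|_\nu\le\delta<1$, then*
$$\|h\|_{C^1(M)}\le C\exp\big(-c(\log(1/\delta))^{1/(n+1)}\big).$$

*Proof.* Shift time by a constant and rescale the linearizing coordinates $\zeta$. We can arrange that the trajectory is $\zeta_j=e^{\lambda_j\tau}$, and that the polydisc of radius two lies in the chart and in $\Omega$. Then $h=\sum c_\gamma\zeta^\gamma$ with $|c_\gamma|\le2^{-|\gamma|}$. Along the trajectory, $h$ equals $\psi(\tau)=\sum c_\gamma e^{(\gamma\cdot\lambda)\tau}$.

Put $a=\min|\operatorname{Re}\lambda_j|$ and $A=\max|\lambda_j|$. Let $d$ be a large integer, and let $\tau_1=d^n$. On the disc $|\tau-\tau_1|\le2$ we have $|e^{\lambda_j\tau}|\le e^{-a\tau_1/2}$ and $|\psi|\le1$. The $L^2$ norm of $\psi$ on $[\tau_1-1,\tau_1+1]$ is at most $C\delta e^{\tau_1/2}$.

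Suppose that $\delta\le\exp(-C'd^{n+1})$ for a large constant $C'$. Lemma A.1 then gives $|\psi|\le e^{-ad\tau_1/2}$ for $|\tau-\tau_1|\le1$. The terms with $|\gamma|>d$ obey the same bound up to a constant. Hence so does the sum over $|\gamma|\le d$.

Apply to this finite sum, at $\tau_1$, the operator
$$\prod_{|\gamma'|\le d,\ \gamma'\ne\gamma}(\partial_\tau-\gamma'\cdot\lambda).$$
Its order is at most $(d+1)^n$, and it isolates the term with index $\gamma$. Cauchy's estimates and the non-resonance condition give
$$|c_\gamma|\le\exp\big(A|\gamma|\tau_1-ad\tau_1/2+Cd^n\log d\big).$$
This is at most $e^{-d}$ when $|\gamma|\le ad/(4A)$. The other coefficients satisfy $|c_\gamma|\le2^{-|\gamma|}$, so $|h|\le Ce^{-cd}$ on the unit polydisc. Lemma A.1 and Cauchy's estimates give a bound of the same form in $C^1(M)$. Finally, take $d$ as large as the condition on $\delta$ allows. ∎

*Proof of Theorem 4.5.* Write $f_\theta=H^{-1/2}\sum_ja_j\sigma_j$, where $\sigma_j(x)=\sigma(w_j\cdot x+b_j)$. Let $p$ be supported in $[-r,r]$, and let $\mathcal B$ be the parameter box with all entries in $[-r-1,r+1]$.

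Choose a thin convex complex neighborhood $\Omega$ of $M$ such that all neurons with parameters in $\mathcal B$ are holomorphic and uniformly bounded on a larger neighborhood. The Hessian in $\theta$ is block diagonal. Therefore, for $\theta\in\mathcal B$ and $z\in\Omega$,
$$\|D_\theta f_\theta(z)\|\le C,\qquad\|D^2_\theta f_\theta(z)\|\le CH^{-1/2}.\tag{14}$$

*Step 1: approximating $f$.* Let $k$ be the least integer with $e^k\ge5\log t$, so that $e^k\le14\log t$. Note that $\Delta(l,k)\le C(k-l)$. Apply Lemma A.4 to each component of $f$. In case (a), take $l=k-q$ for a large constant $q$. In case (b), take $l=k_0$. We obtain $h(x)=\mathbb E[\alpha(w,b)\sigma(w\cdot x+b)]$ with
$$\sup_M|h-f|\le t^{-4},\qquad\mathbb E|\alpha|^2\le R_0^2.$$
Here $R_0=C_qt^{14e^{-q}}$ in case (a), and $R_0=(\log t)^C$ in case (b).

*Step 2: a good network near the initialization.* By Chebyshev approximation, each initial neuron is within $t^{-4}$ on $M$ of a polynomial $\pi_j$ of degree at most $C\log t$. The vectors $(\pi_j(x))_j\in\mathbb R^H$ span a space of dimension at most $C\log^nt$. Let $P$ be the orthogonal projection onto this space. It is independent of the initial output weights $a$.

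Define $\theta^*$ by keeping the hidden weights of $\theta_0=\theta(0)$ and setting
$$a^*=(\mathrm{Id}-P)a+H^{-1/2}\big(\alpha(w_j,b_j)\big)_j.$$
At each $x\in M$, the first term contributes at most $Ct^{-8}$ in mean square to the output. The second contributes a sample mean with expectation $h(x)$ and variance at most $R_0^2/H$. Hence
$$\mathbb E|f_{\theta^*}(x)-f(x)|^2\le Ct^{-8},\qquad\mathbb E|\theta^*-\theta_0|^2\le C(R_0^2+\log^nt).$$

*Step 3: a good event.* Put $\Phi=D_\theta f_{\theta_0}$ and $\Sigma=\int\Phi^\top\Phi\,d\nu$, and let $\hat\Sigma$ be the empirical version of $\Sigma$. Let $e=N^{-1}\sum_i\Phi(x_i)^\top(y_i-f(x_i))$. Both $\|\hat\Sigma-\Sigma\|_F$ and $|e|$ have second moment at most $C/N$. Also $\mathbb E\ell(\theta_0)\le C$, and $\mathbb E\sup_\Omega|f_{\theta_0}|^2\le C$ by the mean value inequality.

Let $\varrho=t^{e^{-q}}$ in case (a) and $\varrho=\log t$ in case (b). Put $R=\varrho(R_0+\log^nt)\le t$. By Markov's inequality, all of the following hold with probability at least $1-C/\varrho$:

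- $\|\hat\Sigma-\Sigma\|\le t^{-4}$, $|e|\le t^{-4}$ and $\ell(\theta_0)\le t$;
- $f_{\theta^*}-f$ has norm at most $t^{-3}$, both in $L^2(\nu)$ and in the empirical $L^2$ norm;
- $|\theta^*-\theta_0|\le R$ and $\sup_\Omega|f_{\theta_0}|\le R$.

*Step 4: training.* While $\theta\in\mathcal B$, each parameter moves with speed at most $C\sqrt{t/H}$. So $\theta$ stays in $\mathcal B$ up to time $t$. The energy identity for gradient flow gives $|\theta-\theta_0|^2\le t\,\ell(\theta_0)\le t^2$ throughout.

Put $v=\theta-\theta^*$, so that $|v|\le2t$. Since the network is linear in $a$, (14) gives $f_\theta=f_{\theta^*}+\Phi v+O(t^{-3})$ and $D_\theta f_\theta=\Phi+O(t^{-4})$ on $M$. Together with Step 3, this yields $\dot v=-\Sigma v+O(t^{-3})$. Therefore
$$v(t)=e^{-t\Sigma}v(0)+O(t^{-2}).$$
It follows that $|v(t)|\le2R$ and $\|\Phi v(t)\|_\nu=|\Sigma^{1/2}v(t)|\le CRt^{-1/2}$. Using (14) once more,
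$$\sup_\Omega|f_{\theta(t)}-f|\le CR,\qquad\|f_{\theta(t)}-f\|_\nu\le CRt^{-1/2}.$$

In case (a), Lemma A.1 and Cauchy's estimates bound the $C^1(M)$ error by $CRt^{-\vartheta/2}$. The exponent $\vartheta$ does not depend on $q$, and $R\le C_qt^{15e^{-q}}$. A sufficiently large $q$ gives the claim. In case (b), $R\le(\log t)^C$, and Lemma A.7 gives the claim. ∎

### A.6. Proof of Corollary 4.6

(a) Apply the theorems on a larger cube whose interior contains the closure of the forward orbit of $M$. By Gronwall's inequality, trajectories from $M$ converge uniformly on bounded time intervals. Thus $\mathcal E^M_{\rm stat}\to0$.

Each hyperbolic attracting equilibrium or cycle persists under small $C^1$ perturbations, and its continuation attracts a fixed neighborhood. Its position and Lyapunov exponents vary continuously, and the zero exponent of a cycle remains zero. Take a compact subset of the union of the basins that fills all but an arbitrarily small part of $M$. For all fields sufficiently close to $f$, trajectories from this set enter the correct neighborhoods in bounded time. Hence $\mathcal E^M_{\rm top}\to0$.

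(b) Let $V$ be the closed $\varepsilon_{d_H}$-neighborhood of $A$, and let $v$ be a constant unit field. By Definition 3.1, $\liminf_t\mathbb P(\sup_V|f_t-v|<\frac12)>0$. On this event, $v\cdot x$ increases at rate at least $\frac12$ along model trajectories in $V$. So $V$ contains no limit set of the model, and no initial condition in $B(A)$ has a matching limit set. ∎
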